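# Stochastic Evolution with Infinitely Many Rules: When Do Dominated Rules Die Out?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Populations of rules evolve by exponential selection while the game is redrawn every period. For finitely many rules, Germano (2004) showed that iteratively strictly dominated rules die out. Here the initial population is an arbitrary distribution over all measurable rules, and it is assigned an exponent $\theta\in[0,1]$. At speed $\alpha$, iterated elimination is respected for all dominance margins above an explicit number $\psi(\alpha\theta)$, and this threshold is best possible. Every positive margin suffices in every environment if and only if $\theta=0$. All rules dominated by a given margin vanish together in every environment if and only if the population has compact support. The results on Nash limits and strict equilibria are extended as well.

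**Keywords** Rules, evolutionary dynamics, iterated dominance, infinite strategy spaces, complexity. *JEL Classification* C72, C73, D83.

## 1 Introduction

We study the model of Germano (2004), in which a normal form game is drawn at random each period and agents follow rules that tell them what to play in any game. The share of a rule grows exponentially with the payoffs it earns. Expected payoffs define an average game among rules, and Germano proves a folk theorem for it: iteratively strictly dominated rules vanish, limits are Nash equilibria, and strict equilibria are stochastically asymptotically stable. He assumes a finite list of rules. The set of possible algorithms, however, is infinite and in general not compact.

We remove this restriction and find exactly how far the theorem extends. The obstacle is luck. Among infinitely many bad rules, some have done very well on the games drawn so far. Whether they matter depends on how thinly the initial population is spread over rules that behave differently. We measure this by an exponent $\theta\in[0,1]$, which is zero for finite lists, for compact sets of rules, and for some populations whose support contains every rule. With payoffs in $[0,1]$, the results are as follows.

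- At speed $\alpha$, rules removed by iterated dominance vanish exponentially fast, provided the margins exceed $\psi(\alpha\theta)$, where
$$\psi(\beta)=\frac1\beta\log\frac{e^\beta-1}{\beta}-\frac1\beta+\frac1{e^\beta-1},\qquad \psi(0)=0$$
(Proposition 1). The threshold and the rate are exact for every $\alpha>0$ and $\theta\in(0,1]$ (Example 2).
- For *every* population with $\theta>0$ and every constant speed, there is an environment in which rules dominated by one fixed rule repeatedly take over (Proposition 2).
- If the dominating rule may vary with the dominated one, the exact condition for extinction is compactness of the support (Proposition 3 and Corollary 2).
- Limits of the populations are always Nash equilibria. The stability of a strict equilibrium is governed by the same threshold $\psi$ (Propositions 4 and 5).

For finitely many strategies, elimination of dominated strategies under dynamics of this type goes back to Samuelson and Zhang (1992) and Cabrales and Sobel (1992). Stochastic versions of the folk results have since been developed by Mertikopoulos and Moustakas (2010), Bravo and Mertikopoulos (2017), Giannou, Vlatakis-Gkaragkounis, and Mertikopoulos (2021), d'Andrea, Gensbittel, and Renault (2024), and Cauvin, Legacci, and Mertikopoulos (2025), all for finite games. Oechssler and Riedel (2001) study dynamics on infinite strategy spaces. Cressman and Hofbauer (2005) and Heifetz, Shannon, and Spiegel (2007) prove elimination on compact ones. Their dynamics are deterministic, so luck plays no role.

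The closest techniques come from statistics. With one player the dynamics is a generalized Bayesian posterior; see Shalizi (2009) for the analogy. Summability of a power of the prior is a known sufficient condition for consistency (Barron and Cover (1991), Walker (2004), Zhang (2006)), and Lemma 2 adapts that idea to interacting populations. Grünwald and Langford (2007) show that lucky classifiers can defeat Bayesian inference, and Zhu and Srebro (2025) quantify the effect for description-length penalties. Example 2 is a construction of their kind, with a computation familiar from Derrida (1981). Luck also drives the market selection results of Massari (2019), and total boundedness characterizes learnability under a fixed distribution in Benedek and Itai (1991). To our knowledge, the sharp threshold for iterated dominance is new, as are the two converses, which apply to every population rather than to a specially built one.

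Section 2 sets up the model and defines the exponent. Section 3 gives the results and their proofs, and Section 4 concludes.

## 2 Framework and Preliminary Notions

The players are $i\in I=\{1,\dots,n\}$, with finite strategy sets $S_i$ and mixed strategy sets $\Sigma_i$. Payoffs lie in $[0,1]$. For a compact set of games this is a normalization, since rescaling payoffs amounts to rescaling the speed.

An **environment** is an i.i.d. sequence $(\omega_t,\gamma_t)_{t\ge0}$. Here $\gamma_t$ is the game of period $t$ and $\omega_t$ is the description of it that rules see. The description takes values in a standard Borel space $\Omega$ and has law $\mu$. Germano's case is $\omega_t=\gamma_t$. Let $\mathcal F_t$ be generated by the draws before period $t$.

A **rule** for player $i$ is a measurable map $r:\Omega\to\Sigma_i$. Up to null sets, the rules form a closed convex subset $\mathcal L_i$ of the separable Hilbert space $L^2(\mu;\mathbb R^{S_i})$. The inner product $\langle r,r'\rangle$ of two rules lies in $[0,1]$. We fix a jointly measurable version of $(r,\omega)\mapsto r(\omega)\in\Sigma_i$. To obtain one, take the first member of a fixed dense sequence that is within $2^{-m}$ of $r$, and pass to the almost everywhere limit.

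A **population** is a Borel probability measure $\rho^i$ on $\mathcal L_i$. Its **aggregate behavior** is the rule $\bar\rho^i(\omega)=\int r(\omega)\,\rho^i(dr)$. The initial populations $\rho_0^i$ are arbitrary, and $R_i$ denotes the support of $\rho^i_0$. A **mixed rule** is a probability measure on $R_i$.

**Definition 1** *The **average game** has strategy sets $R_i$ and payoffs*
$$u^i(r^1,\dots,r^n)=E\big[\gamma_t^i(r^1(\omega_t),\dots,r^n(\omega_t))\big],$$
*extended to mixed rules by integration.*

The realized payoff of rule $r$ in period $t$ is $g_t^i(r)=\gamma_t^i(r(\omega_t),\bar\rho_t^{-i}(\omega_t))$. Thus $E[g^i_t(r)\mid\mathcal F_t]=u^i(r,\rho_t^{-i})$.

**Definition 2** *The **stochastic aggregate log-monotonic dynamics** is*
$$\rho^i_{t+1}(dr)=\frac{e^{\alpha_t^ig_t^i(r)}\,\rho_t^i(dr)}{\int e^{\alpha_t^ig_t^i}\,d\rho_t^i}.\tag{1}$$
*The speeds $\alpha_t^i>0$ are $\mathcal F_t$-measurable and bounded by a constant $\hat\alpha$, and $A_t^i=\sum_{\tau<t}\alpha^i_\tau\to\infty$ almost surely. We write $\bar\alpha_i\ge0$ for any constant with $\limsup_t\alpha^i_t\le\bar\alpha_i$ almost surely.*

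Germano's dynamics is the case in which each $R_i$ is finite and $\alpha^i_t$ is a positive continuous function of $\rho_t$.

Put $L=e^{\hat\alpha}\max_j\sqrt{\#S_j}$. Replacing a rule $r$ of player $j$ by $r'$ changes any realized payoff by at most $\sqrt{\#S_j}\,|r(\omega_t)-r'(\omega_t)|$. In particular, $u^i$ is $L$-Lipschitz in each rule.

**Definition 3** *For a population $\nu$ and $\varepsilon>0$, let $\theta(\nu,\varepsilon)$ be the infimum of the $p\in(0,1]$ for which some countable Borel partition $(C_j)$ of $\mathcal L_i$ into sets of diameter at most $\varepsilon$ satisfies $\sum_j\nu(C_j)^p<\infty$. The **exponent** of $\nu$ is $\theta(\nu)=\sup_{\varepsilon>0}\theta(\nu,\varepsilon)$. We write $\theta_i=\theta(\rho_0^i)$.*

By separability $p=1$ always qualifies, so $\theta(\nu)\in[0,1]$.

**Example 1.** A population with compact support has exponent zero. So does a population on rules $r_1,r_2,\dots$ whose weights decay faster than every power of $k$. Examples are level-$k$ rules with Poisson weights, and a dense sequence in $\mathcal L_i$ with weights $2^{-k}$. In the second case the support contains every rule.

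The exponent is positive if there are rules $r_k$, at mutual distances bounded away from zero, whose weights are bounded below by a power of $k$. This happens if one payoff is uniformly distributed and computer programs are given weights that decrease exponentially in their length. Indeed, the rule "play according to the $k$-th binary digit of that payoff" has length $O(\log k)$.

Finally, the function $\psi$ of the introduction satisfies
$$\psi(\beta)=\max_{0\le z\le1}\Big\{\frac1\beta\log(1-z+ze^\beta)-z\Big\},\qquad\beta>0.\tag{2}$$
It is continuous and nondecreasing, and $0<\psi(\beta)\le\beta/8$ by the lemma of Hoeffding (1963). By convexity of the exponential, every random variable $Y\in[0,1]$ satisfies
$$E\,e^{\beta Y}\le e^{\beta(EY+\psi(\beta))}.\tag{3}$$

## 3 Stochastic Selection of Rules

We begin by comparing realized with expected performance. Fix a player $i$ and drop the index. For a Borel set $B$ and a rule or mixed rule $r$, let
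$$W_t(B)=\int_B\exp\Big(\sum_{\tau<t}\alpha_\tau g_\tau\Big)d\rho_0,\qquad U_t(r)=\sum_{\tau<t}\alpha_\tau u(r,\rho_\tau^{-i}).$$
Then $\rho_t(B)=W_t(B)/W_t(R)$ and $W_t(R)\ge1$.

We use one standard martingale bound. Let $Y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and put $m_t=\sum_{\tau<t}\alpha_\tau(Y_\tau-E[Y_\tau\mid\mathcal F_\tau])$. By Hoeffding's lemma, $\exp(\pm\lambda m_t-\lambda^2\hat\alpha A_t/8)$ is a supermartingale. Taking $\lambda=8\varepsilon/\hat\alpha$ in the maximal inequality gives, for all $\varepsilon,H>0$,
$$P\big[\,|m_t|\ge\varepsilon A_t+H\text{ for some }t\,\big]\le2e^{-8\varepsilon H/\hat\alpha}.\tag{4}$$
In particular, $m_t=o(A_t)$ almost surely.

**Lemma 1** *Let $\rho_0(C)>0$, and let every point of $C$ be within $\varepsilon$ of the rule $r$. Then $W_{t+1}(C)=e^{\alpha_tY_t}W_t(C)$, where $Y_t\in[0,1]$ and*
$$\big|E[Y_t\mid\mathcal F_t]-u(r,\rho_t^{-i})\big|\le L\varepsilon.$$
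*Consequently, with $m_t$ as above,*
$$\big|\log W_t(C)-\log\rho_0(C)-U_t(r)\big|\le L\varepsilon A_t+|m_t|.\tag{5}$$

**Proof.** Let $\pi=\rho_t(\cdot\mid C)$. Then $Y_t=\alpha_t^{-1}\log\int e^{\alpha_tg_t}d\pi$, which lies in $[0,1]$. Put $d=g_t-g_t(r)$. Jensen's inequality and $\log x\le x-1$ give
$$\int d\;d\pi\ \le\ Y_t-g_t(r)\ \le\ \alpha_t^{-1}\int(e^{\alpha_td}-1)\,d\pi\ \le\ e^{\hat\alpha}\int|d|\,d\pi .$$
Since $\pi$ is $\mathcal F_t$-measurable and $\omega_t$ is independent of $\mathcal F_t$, Fubini's theorem gives $E[\int|d|\,d\pi\mid\mathcal F_t]\le\sqrt{\#S_i}\,\varepsilon$. This proves the first claim. Summing over periods gives (5). $\square$

The next lemma says that luck is worth at most $\psi(\bar\alpha\theta)$ per unit of selection, for all sets of rules at once.

**Lemma 2** *Almost surely, both of the following hold.*

*(a) Uniformly over nonempty Borel sets $B\subset R$,*
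$$\log W_t(B)\le\sup_{r\in B}U_t(r)+\psi(\bar\alpha\theta)A_t+o(A_t).$$

*(b) For every mixed rule $q$, $\ \log W_t(R)\ge U_t(q)-o(A_t)$.*

**Proof.** (a) Fix $\varepsilon>0$ and put $p=\min(1,\theta+\varepsilon)$. Take a partition $(C_j)$ into sets of diameter at most $\varepsilon$ with $\sum_j\rho_0(C_j)^p<\infty$. Discard the null cells and pick $r_j\in C_j$. Put $\Psi_t=\sum_{\tau<t}\alpha_\tau\psi(p\alpha_\tau)$ and
$$M_t=\sum_jW_t(C_j)^p\exp\big(-p\,[U_t(r_j)+L\varepsilon A_t+\Psi_t]\big).$$
By Lemma 1 and (3) with $\beta=p\alpha_t$, each summand is a nonnegative supermartingale. Since $M_0<\infty$, we get $M^*=\sup_tM_t<\infty$ almost surely.

Because $p\le1$, $W_t(B)^p$ is at most the sum of $W_t(C_j)^p$ over the cells that meet $B$. For these cells, $U_t(r_j)\le\sup_BU_t+L\varepsilon A_t$. Hence, for all $t$ and $B$,
$$\log W_t(B)\le\sup_BU_t+\Psi_t+2L\varepsilon A_t+p^{-1}\log M^*.\tag{6}$$
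Now $\limsup_t\Psi_t/A_t\le\psi(p\bar\alpha)$. Let $\varepsilon\to0$ along a sequence.

(b) Every ball centered in $R$ has positive initial mass. Apply (5) to the balls of rational radius around a countable dense subset of $R$. Since $u$ is Lipschitz, almost surely
$$\liminf_t\,(\log W_t(R)-U_t(r))/A_t\ge0\quad\text{for all }r\in R.$$
The ratios are at least $-1$, so Fatou's lemma extends this to mixed rules. $\square$

### 3.1 Iterated Strict Dominance

In an infinite game every rule may be strictly dominated, so margins have to be recorded.

**Definition 4** *An **elimination** is a finite sequence of steps. Each step deletes a Borel set $D\subset R_i$ of some player $i$. It requires a mixed rule $q$ and a **margin** $\delta>0$ such that*
$$u^i(q,r^{-i})\ge u^i(r,r^{-i})+\delta$$
*for all $r\in D$ and all $r^{-i}\in R_{-i}$ with no previously deleted component.*

For finite rule sets this is ordinary iterated strict dominance, with mixed dominators allowed.

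**Proposition 1** *Let the initial populations be arbitrary. Consider an elimination in which every step of each player $i$ has margin greater than $\psi(\bar\alpha_i\theta_i)$. If a step deletes $D\subset R_i$ with margin $\delta$, then almost surely*
$$\limsup_{t\to\infty}\frac{\log\rho_t^i(D)}{A_t^i}\le\psi(\bar\alpha_i\theta_i)-\delta<0.$$

**Proof.** We use induction on the steps. Let $\eta_t$ be the sum of the shares of the sets deleted earlier, so that $\eta_t\to0$ almost surely. For all $r\in D$,
$$u^i(q,\rho_t^{-i})-u^i(r,\rho_t^{-i})\ge\delta-(1+\delta)\eta_t.$$
Therefore $\sup_DU_t\le U_t(q)-\delta A_t+o(A_t)$. Apply Lemma 2(a) to the numerator of $\rho_t(D)=W_t(D)/W_t(R)$ and Lemma 2(b) to the denominator. $\square$

Thus every elimination is respected if $\bar\alpha_i\theta_i=0$ for all $i$. This covers populations of exponent zero at any speed, which includes Germano's Proposition 1. It also covers arbitrary populations at vanishing speeds.

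With compact supports, margins can be dropped from the statement. Let $R^0_i=R_i$. Let $R_i^{m+1}$ consist of the rules in $R_i^m$ that no mixed rule strictly dominates against $R^m_{-i}$, and put $R_i^\infty=\bigcap_mR_i^m$.

**Corollary 1** *If every $R_j$ is compact, then every closed $F\subset R_i$ disjoint from $R_i^\infty$ satisfies $\limsup_t\log\rho^i_t(F)/A^i_t<0$ almost surely.*

**Proof.** Call a set removable if some elimination deletes all of it. Eliminations can be concatenated, so finitely many removable sets can be deleted together. We show by induction that each $R_j^m$ is compact and that closed subsets of $R_j$ disjoint from it are removable. This is trivial for $m=0$.

Let $r\in R_i^m\setminus R_i^{m+1}$ be dominated by $q$. By compactness and the Lipschitz property, there is $\varepsilon>0$ such that $q$ dominates the $\varepsilon$-ball around $r$, with margin $\varepsilon$, against all profiles whose components are at distance less than $\varepsilon$ from the sets $R_j^m$. The remaining rules of the opponents form removable sets. Hence the ball is removable and disjoint from $R_i^{m+1}$. Points outside $R_i^m$ have such a ball by the induction hypothesis. So $R_i^{m+1}$ is closed, and taking finite subcovers completes the induction.

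By compactness, $F$ is disjoint from some $R_i^m$. All exponents are zero, so Proposition 1 applies. $\square$

The next example shows that neither the threshold nor the rate in Proposition 1 can be improved.

**Example 2.** Player 1 has a good strategy paying 1 and a bad strategy paying 0. Player 2 has a single strategy, and her payoff $\omega$ is uniform on $[0,1]$. The game is thus identified with $\omega$, as in Germano's setting.

Fix a constant speed $\alpha>0$ and $\theta\in(0,1]$. Put $\beta=\alpha\theta$, and let $z\in(0,1)$ attain the maximum in (2). Note that $z+\psi(\beta)<1$. Take independent events $E_1,E_2,\dots\subset[0,1]$ of probability $z$, and let rule $r_k$ play the good strategy exactly on $E_k$. Let $r_0$ always play the good strategy with probability $z+\delta$, where $0<\delta\le1-z$. Then $r_0$ dominates $D=\{r_1,r_2,\dots\}$ with margin $\delta$.

Give $r_0$ any initial share in $(0,1)$, and divide the rest in proportion to $(k\log^2(k+1))^{-1/\theta}$. The rules $r_k$ are at a fixed positive distance from one another, so the exponent is $\theta$. We claim that almost surely
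$$\frac1{\alpha t}\log\frac{\rho_t(D)}{\rho_t(r_0)}\longrightarrow\psi(\alpha\theta)-\delta.\tag{7}$$

We have $W_t(r_0)=\rho_0(r_0)e^{\alpha(z+\delta)t}$, so the upper bound follows from Lemma 2(a). For the lower bound, let
$$y=\frac{ze^\beta}{1-z+ze^\beta},\qquad J=\beta y-\log(1-z+ze^\beta).$$
Here $J$ is the relative entropy of Bernoulli$(y)$ with respect to Bernoulli$(z)$. The payoffs $g_\tau(r_k)$, for $k\ge1$ and $\tau\ge0$, are independent Bernoulli$(z)$ variables. So a given rule earns at least $yt$ in $t$ periods with probability $e^{-Jt+o(t)}$.

The probability that none of the first $\lceil e^{(J+\varepsilon)t}\rceil$ rules does so is at most $\exp(-e^{\varepsilon t+o(t)})$, which is summable. By the Borel–Cantelli lemma, almost surely
$$\liminf_t\ t^{-1}\log W_t(D)\ge\alpha y-(J+\varepsilon)/\theta=\alpha(z+\psi(\beta))-\varepsilon/\theta .$$
This proves (7). In particular, if $\delta<\psi(\alpha\theta)$, the strictly dominant rule $r_0$ dies out, however large its initial share.

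### 3.2 Necessary and Sufficient Conditions

Example 2 uses a special population. We now show that a positive exponent always allows dominated rules to survive. In this subsection $(\Omega,\mu)$ and $S_1$ are fixed, and player 1 starts from a given population $\nu$ with support $R$ and has a constant speed $\alpha>0$.

**Proposition 2** *If $\theta(\nu)>0$, there are a one-player environment with description law $\mu$, a rule $r^*\in R$, and a Borel set $D\subset R$ dominated by $r^*$ with a positive margin, such that $\limsup_t\rho_t(D)=1$ almost surely.*

The proof first extracts diverse subpopulations that are not too small, and then shows that their diversity turns noise into growth. The second step is a soft-maximum form of Sudakov minoration. We prove it by following the variance of a tilted measure, in the spirit of stochastic localization (Eldan (2013)). The last step uses the standard fact that a point of nearly maximal norm in Hilbert space cuts off a slice of small diameter.

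**Proof.** *Step 1: diverse subpopulations.* For $s\in S_1$, let $r_s(\omega)$ be the probability that $r(\omega)$ gives to $s$. Call $\|r_s-r'_s\|_{L^2(\mu)}$ the $s$-distance.

There are $s\in S_1$ and $\varepsilon,\kappa>0$ such that every countable Borel partition into sets of $s$-diameter at most $2\varepsilon$ has $\sum\nu(C)^{2\kappa}=\infty$. Otherwise we could intersect one partition for each strategy and use
$$\nu\Big(\bigcap_sC^s\Big)^{p\,\#S_1}\le\prod_s\nu(C^s)^p$$
with arbitrarily small $p$ and diameters, which would give $\theta(\nu)=0$.

In Steps 1 and 2, a *ball* is a set $\{r:\|r_s-f\|\le\varepsilon\}$ with $f\in L^2(\mu)$. Starting from $B_0=\mathcal L_1$, choose a ball $N_j$ such that $a_j=\nu(B_j\cap N_j)$ is at least half the supremum of $\nu(B_j\cap N)$ over balls $N$. Put $B_{j+1}=B_j\setminus N_j$ and $b_j=\nu(B_j)$.

Since $a_j\to0$, the set $\bigcap_jB_j$ meets every ball in a null set. By separability it is null. Thus $b_j\to0$ and $\sum_ja_j^{2\kappa}=\infty$, and in particular every $b_j$ is positive.

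Suppose that $a_j\ge b_j^{1+\kappa}$ for all large $j$. The indices with $2^{-m-1}<b_j\le2^{-m}$ have $\sum a_j\le2^{-m}$, so there are $O(2^{m\kappa})$ of them. They contribute $O(2^{-m\kappa})$ to $\sum a_j^{2\kappa}$, which contradicts divergence. Hence, for infinitely many $j$,
$$\nu(N\mid B_j)\le2b_j^\kappa\quad\text{for every ball }N.\tag{8}$$

*Step 2: growth from noise.* Let $\xi_t=\pm1$ be fair coins, independent of each other and of the descriptions. Put $X_t(r)=\sum_{\tau<t}\xi_\tau r_s(\omega_\tau)$. We show that there is $c>0$ such that almost surely
$$\int e^{\alpha X_T/4}\,d\nu\ge e^{cT}\quad\text{for infinitely many }T.\tag{9}$$

Fix $0<\beta\le\min(1,\alpha/4)$, to be specified below. For a large $j$ satisfying (8), put
$$\pi=\nu(\cdot\mid B_j),\qquad\ell=\kappa\log(1/b_j),\qquad T=\lfloor\ell/(4\beta^2)\rfloor .$$
Let $Z_t=\int e^{\beta X_t}d\pi$ and $d\pi_t=e^{\beta X_t}d\pi/Z_t$. By (8), the Cauchy–Schwarz inequality, and Jensen's inequality for $Z_t$, every ball satisfies
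$$\pi_t(N)^2\le2e^{-\ell}Q_t,\qquad Q_t=\int\exp\Big(2\beta\Big[X_t-\int X_t\,d\pi\Big]\Big)d\pi .$$
For $t\le T$ we have $EQ_t\le(\cosh2\beta)^t\le e^{2\beta^2t}\le e^{\ell/2}$. So, with probability at least $1-8e^{-\ell/2}\ge1/2$, no ball has $\pi_t$-mass above $1/2$. Apply this to the ball centered at $f_t=\int r_s\,\pi_t(dr)$. It follows that
$$V_t=\int\|r_s-f_t\|^2\,\pi_t(dr)\quad\text{satisfies}\quad EV_t\ge\varepsilon^2/4 .$$

Let $v_t$ be the variance of $r_s(\omega_t)$ under $\pi_t$, so that $Ev_t=EV_t$. Averaging $\log(Z_{t+1}/Z_t)$ over $\xi_t$ gives
$$\tfrac12\log\iint\cosh\big(\beta[r_s(\omega_t)-r'_s(\omega_t)]\big)\,\pi_t(dr)\,\pi_t(dr')\ge\tfrac12\log(1+\beta^2v_t)\ge\tfrac14\beta^2v_t .$$
Hence $E\log Z_T\ge\beta^2\varepsilon^2T/16$.

Changing one pair $(\xi_\tau,\omega_\tau)$ changes $\log Z_T$ by at most $2\beta$. The bounded differences inequality (McDiarmid (1989)) therefore gives $P[\log Z_T\le E\log Z_T-x]\le e^{-x^2/(2\beta^2T)}$. So $\log Z_T\ge\beta^2\varepsilon^2T/32$, except with probability exponentially small in $T$.

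On this event, Jensen's inequality and $\log(1/b_j)\le8\beta^2T/\kappa$ yield
$$\log\int e^{\alpha X_T/4}d\nu\ge\log b_j+\frac{\alpha}{4\beta}\log Z_T\ge\Big(\frac{\alpha\beta\varepsilon^2}{128}-\frac{8\beta^2}\kappa\Big)T .$$
Choose $\beta$ so small that the bracket is positive, and call its value $c$. Since $T\to\infty$ with $j$, the Borel–Cantelli lemma along a subsequence gives (9).

*Step 3: the environment.* Choose $\lambda\in(0,1/4]$ with $\alpha\lambda(1+L)<c$. Choose $r^*\in R$ with $\|r^*\|^2\ge\sup_R\|r\|^2-\lambda^2/2$. Let the payoff of $x\in\Sigma_1$ be
$$\gamma_t(x)=\tfrac12+\tfrac14\xi_tx_s+\lambda\,x\cdot r^*(\omega_t).$$
Then $u(r)=\frac12+\lambda\langle r,r^*\rangle$. Let $D=\{r\in R:\|r-r^*\|>\lambda\}$. The identity
$$2\langle r^*-r,r^*\rangle=\|r-r^*\|^2+\|r^*\|^2-\|r\|^2\tag{10}$$
shows that $r^*$ dominates $D$ with margin $\lambda^3/4$.

By (5), $\log W_t(R\setminus D)\le\alpha t/2+\alpha\lambda(1+L)t+o(t)$. By (9), $\log W_T(R)\ge\alpha T/2+cT$ infinitely often. Hence $\liminf_t\rho_t(R\setminus D)=0$. $\square$

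This environment can be put in Germano's form by recording $\omega_t$ in the payoff of a passive player. The rules are then functions of the game that ignore the coin.

An elimination uses finitely many dominating rules. One may also ask for the extinction of the whole relatively open set
$$D(\delta)=\Big\{r\in R:\ \inf_{r^{-1}\in R_{-1}}\big[u^1(q,r^{-1})-u^1(r,r^{-1})\big]>\delta\text{ for some mixed rule }q\Big\}.$$
This can fail for a second reason. A changing opponent may keep favoring new rules whose dominators are still too rare to matter.

**Proposition 3** *If $R$ is not compact, there are a two-player environment with description law $\mu$, an opponent with exponent zero and constant speed, and $\delta>0$, such that $\limsup_t\rho^1_t(D(\delta))=1$ almost surely.*

**Proof.** If $\theta(\nu)>0$, use Proposition 2 and a passive opponent. So assume $\theta(\nu)=0$.

*Step 1: the target rules.* The set $R$ is closed, bounded and not compact. So there are $r_k\in R$ converging weakly to some $\bar r\in\mathcal L_1$ such that $e_k=r_k-\bar r$ satisfies $\|e_k\|^2\to a>0$. Then $\langle r_k,e_k\rangle\to a$, and hence $a\le1$. Put
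$$w=a/32,\qquad\eta=wa/28,\qquad\lambda=\eta a/8,\qquad\kappa=\lambda a/400 .$$
Choose $r^*\in R$ with $\|r^*\|^2\ge\sup_R\|r\|^2-a/8$. Let $x_k\in R$ maximize
$$F_k(r)=\langle r,\eta e_k+\lambda r^*\rangle+\kappa\|r\|^2$$
over $R$ up to an error $\kappa/k$, and put $f_k=\eta e_k+\lambda r^*+2\kappa x_k$. For all $r\in R$,
$$\langle x_k-r,f_k\rangle=F_k(x_k)-F_k(r)+\kappa\|r-x_k\|^2\ge\kappa\big(\|r-x_k\|^2-1/k\big).\tag{11}$$

Comparing $F_k(x_k)$ with $F_k(r_k)$ gives $\liminf_k\langle x_k,e_k\rangle\ge a-(\lambda+2\kappa)/\eta\ge5a/8$. Since $\langle r^*,e_k\rangle\to0$, we get $\|x_k-r^*\|^2\ge a/4$ for large $k$. By (10), after dropping initial terms,
$$\langle r^*-x_k,r^*\rangle\ge a/16,\qquad\langle r_k,e_k\rangle\ge a/2 .\tag{12}$$

Choose integers $T_k\ge\max(4^k,kT_{k-1})$ so large that the ball of radius $1/k$ around $x_k$ has $\nu$-mass at least $e^{-T_k/k}$. By tightness, choose compact sets $\Gamma_k\subset R$ containing $x_k$ with $\nu(R\setminus\Gamma_k)\le e^{-2\alpha T_k}$.

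All these properties survive passing to a subsequence and relabeling. We may therefore also assume that, for all $j\ne k$,
$$|\langle y,e_j\rangle|\le\kappa\ \text{ for }y\in\{r^*,r_k,x_k\},\qquad\sup_{r\in\Gamma_k}|\langle r,e_{k+1}\rangle|\le1/k .\tag{13}$$
To arrange this, first make $x_k$ converge weakly to some $\bar x$. Next drop initial terms so that $|\langle y,e_j\rangle|\le\kappa/2$ for $y\in\{r^*,\bar r,\bar x\}$. Then select indices one at a time, using that $\langle\cdot,e_j\rangle\to0$ uniformly on compact sets.

*Step 2: the opponent.* For even $k\ge2$ put $h_k=f_k+e_{k+1}$. Its norm and the absolute values of its entries are at most 2.

Give player 2 the strategies $(v,b)\in\{0,1\}^{S_1}\times\{0,1\}$. Player 1 receives $v_s$ when he plays $s$, and player 2 receives $b$. For each even $k$, give player 2 a rule under which $v$ has mean $\frac12+\frac14h_k(\omega)$, coordinate by coordinate, and $b$ has mean $1-2^{-k}$. Against this rule, a rule $r$ of player 1 earns $\frac12+\frac14\langle r,h_k\rangle$ on average.

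Give player 2 speed one. Choose her initial weights so that at time $t$ the ratio of the shares of rules $k+2$ and $k$ is
$$\exp\big(\tfrac34\,2^{-k}(t-T_k)\big).$$
The initial weights decay faster than geometrically, so her exponent is zero. Fix $\varepsilon>0$, and let $k$ be large and $t\in[\varepsilon T_k,(1-\varepsilon)T_k]$. Each step away from rule $k$, in either direction, multiplies the share by at most $\exp(-\frac38\varepsilon2^k)$. So the average share of rule $k$ over the first $T_k$ periods tends to one. Consequently, uniformly in $r$,
$$\frac{U_{T_k}(r)}{\alpha T_k}=\tfrac12+\tfrac14\langle r,h_k\rangle+o(1).\tag{14}$$

*Step 3: the targets are dominated.* For even $k$, let $q_k$ mix $r^*$ and $r_{k+1}$ with probabilities $1-w$ and $w$, and identify it with its aggregate behavior. For even $j\ne k$, (12) and (13) give
$$\langle q_k-x_k,h_j\rangle\ge\lambda(a/16-w)-6\kappa\ge6\kappa .$$
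For $j=k$ they give
$$\langle q_k-x_k,h_k\rangle\ge(wa/2-2\kappa)-(2\eta+\lambda+2\kappa)\ge7\eta\ge6\kappa .$$
Since $\|h_j\|\le2$, the mixed rule $q_k$ dominates $N_k=\{r\in R:\|r-x_k\|\le\kappa\}$ with payoff margin $\kappa$. By continuity this holds against all of $R_2$. Thus $N_k\subset D(\kappa/2)$.

*Step 4: the targets take over.* Let $t=T_k$, with $k\to\infty$ through even values. By (11), (13), (14) and Lemma 2(a), almost surely
$$\log W_t(\Gamma_k\setminus N_k)\le U_t(x_k)-\alpha\kappa^3t/4+o(t).$$
Next apply (5) to the ball of radius $1/k$ around $x_k$, and (4) with $\varepsilon=1/k$ and $H=T_k/k$. The exceptional probabilities are summable, so almost surely
$$\log W_t(R)\ge U_t(x_k)-o(t).$$
Finally, $W_t(R\setminus\Gamma_k)\le e^{-\alpha t}$ and $W_t(R)\ge1$. Together these give $\rho^1_{T_k}(N_k)\to1$. $\square$

**Corollary 2** *Fix a population $\nu$ and a constant speed $\alpha>0$ for player 1. Let "always" mean almost surely, in every environment with description law $\mu$ and against all opponents following (1).*

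*(a) The share of each Borel set dominated by a single mixed rule with a positive margin always tends to zero if and only if $\theta(\nu)=0$.*

*(b) The share of $D(\delta)$ always tends to zero for each $\delta>0$ if and only if $\nu$ has compact support.*

**Proof.** Part (a) follows from Propositions 1 and 2, and necessity in (b) is Proposition 3. If $R$ is compact, cover $D(\delta)$ by finitely many balls of radius $\delta/(2L)$ centered in $D(\delta)$. Each ball is dominated by one mixed rule with margin $\delta/2$, so Proposition 1 applies. $\square$

### 3.3 Nash Equilibria

We turn to the other two folk results. In the first, the limit may be random and convergence need not have probability one.

**Proposition 4** *Let the initial populations be arbitrary. Almost surely, the following hold.*

*(a) If every $\rho^i_t$ converges weakly to a population $\rho^i$, then $\rho$ is a Nash equilibrium of the average game.*

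*(b) If every aggregate behavior $\bar\rho_t^i$ converges in norm to a rule $x^i$, then for all $i$,*
$$u^i(x)\ge\sup_{r\in R_i}u^i(r,x^{-i})-\psi(\bar\alpha_i\theta_i).$$

**Proof.** (a) Consider the open balls $C$ of rational radius $\varepsilon$ around points $r$ of a countable dense subset of $R_i$. By (5), almost surely all of them satisfy $\log W_t(C)\le U_t(r)+L\varepsilon A_t+o(A_t)$. Weak convergence gives $U_t(r)/A_t\to u^i(r,\rho^{-i})$ for every rule $r$.

Suppose some point in the support of $\rho^i$ is not a best reply to $\rho^{-i}$. By Lemma 2(b), a sufficiently small ball $C$ of the family that contains this point has $\rho_t^i(C)\to0$. This contradicts $\liminf_t\rho^i_t(C)\ge\rho^i(C)>0$.

(b) Here $U_t(r)/A_t\to u^i(r,x^{-i})$ uniformly in $r$. Let $v$ be the supremum in the statement. By Lemma 2, for each $\varepsilon>0$ the share of
$$\{r\in R_i:u^i(r,x^{-i})\le v-\psi(\bar\alpha_i\theta_i)-\varepsilon\}$$
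tends to zero. The claim follows because $u^i(x)=\lim_t\int u^i(r,x^{-i})\,\rho_t^i(dr)$. $\square$

Suppose that $\omega_t=\gamma_t$ and that each population has exponent zero and support $\mathcal L_i$, as Example 1 permits. Deviations can then be made game by game. So by (b), any limit of aggregate behavior is a Nash equilibrium of $\mu$-almost every individual game.

Finally, we consider a strict equilibrium invaded by a small but possibly very diverse group of mutants.

**Proposition 5** *Let $r_*$ be a rule profile, and let $\nu^i$ be populations such that*
$$u^i(r_*)\ge u^i(r,r_*^{-i})+\delta_i\quad\text{for all }r\in\operatorname{supp}\nu^i .$$
*Suppose that $\alpha_t^i\le\bar\alpha_i$ for all $t$ and that $\delta_i>\psi(\bar\alpha_i\theta(\nu^i))$ for all $i$. Then for each $\varepsilon>0$ there is $\eta>0$ with the following property. If each $\rho_0^i$ is at most $\eta\nu^i$ outside $\{r_*^i\}$, then with probability at least $1-\varepsilon$ all the shares $\rho_t^i(r^i_*)$ remain at least $1-\varepsilon$ and converge to one.*

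**Proof.** Let $3\zeta=\min_i[\delta_i-\psi(\bar\alpha_i\theta(\nu^i))]$. We may assume $\varepsilon\le\zeta/(2n)$.

The derivation of (6) applies unchanged to weights built from $\nu^i$ in place of $\rho^i_0$, and then $M_0$ does not depend on $\rho_0$. Use (6) with a sufficiently fine partition, the maximal inequality for $M^*$, and (4) for the payoffs of $r_*^i$. This gives a constant $H\ge0$, independent of $\rho_0$ and $\eta$, such that with probability at least $1-\varepsilon$, for all $i$ and $t$,
$$\log\frac{1-\rho^i_t(r_*^i)}{\rho^i_t(r_*^i)}\le\log\frac\eta{1-\eta}+H+\sup_{\operatorname{supp}\nu^i}U^i_t-U^i_t(r^i_*)+(\delta_i-2\zeta)A^i_t .$$

Suppose all mutant shares were at most $\varepsilon$ before time $t$. Then
$$\sup_{\operatorname{supp}\nu^i}U^i_t-U^i_t(r_*^i)\le-(\delta_i-2n\varepsilon)A^i_t\le-(\delta_i-\zeta)A_t^i .$$
So the log-odds at time $t$ are at most $\log\frac\eta{1-\eta}+H-\zeta A^i_t$. Choose $\eta$ with $e^H\eta/(1-\eta)\le\varepsilon$. By induction the bound holds for all $t$, and both claims follow. $\square$

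For finite rule sets this gives Germano's Corollary 2. By Example 2 the threshold cannot be lowered: below it, an arbitrarily small group of mutants may displace a strict equilibrium with probability one.

## 4 Conclusion

The elimination of dominated rules requires neither a finite nor a compact set of rules. At a constant speed, it holds in all environments exactly when the initial population has exponent zero. Otherwise luck is worth up to $\psi(\alpha\theta)$ per period, and weighting algorithms exponentially by their length does not remove this effect. Compactness is exactly what is needed for all rules dominated by a given margin to disappear together.

Some questions remain. We have not decided the case of a margin equal to $\psi(\alpha\theta)$. The threshold is sharp over the class of populations with a given exponent, but a particular population may have a smaller one. Finally, the proofs use independence of the games across periods, and serially dependent environments would need further ideas.
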